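# Negative alignment forces ultramaximality for subdifferentials and weakly compact linear operators

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Throughout, $E$ is a real Banach space, $B_E$ is its closed unit ball, and $B(x,r):=x+rB_E$. We regard every Banach space as a subspace of its bidual. We write $G(S)$ for the graph of $S\colon E\to 2^{E^*}$, and say that $(v,y)\in E^{**}\times E^*$ is *related* to $S$ if
$$(w,w^*)\in G(S)\quad\Longrightarrow\quad\langle w-v,w^*-y\rangle\ge0 .$$
This paper compares two properties that were introduced by Bauschke and Simons in [1].

**Definition 0.1.** A monotone operator $S$ is *of type (NA)* if every $(x,x^*)\in (E\times E^*)\setminus G(S)$ admits $(w,w^*)\in G(S)$ with
$$w\ne x,\quad w^*\ne x^*,\quad \langle w-x,w^*-x^*\rangle=-\|w-x\|\,\|w^*-x^*\|. \tag{0.1.1}$$
It is *ultramaximal* if every element of $E^{**}\times E^*$ related to $S$ lies in $G(S)$.

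Ultramaximal operators are of type (NA). This is [1], Theorem 3.5 for linear operators, and Yao [13], Theorem 3.12 in general.

Type (ANA) is the weaker property in which the pairing in (0.1.1), divided by the product of the norms, need only come arbitrarily close to $-1$. It holds for all subdifferentials (Simons [10]) and all bounded monotone linear operators ([1], Theorem 2.1). These results cannot always be improved to type (NA), since James's theorem rules out the zero operator on a nonreflexive space ([1], Example 0.4).

We show that, for subdifferentials and weakly compact linear operators, the improvement is possible only in the ultramaximal case. The norm of $E$ is arbitrary and is never changed, and $E$ need not be separable.

**Theorem 0.2.** *Let $f\colon E\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous. The following are equivalent.*

*(a) $\partial f$ is of type (NA).*

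*(b) $\partial f$ is ultramaximal.*

*(c) For all $a>0$, the set $\{w\colon \|w\|\le a,\ f(w)\le a\}$ is weakly compact.*

*More precisely, if (c) fails then there exist $x\in\overline{\operatorname{dom}f}$ and $x^*\in E^*$ such that $x^*-f$ attains its supremum on none of the balls $B(x,r)$, $r>0$.*

**Theorem 0.3.** *Let $T\colon E\to E^*$ be linear, monotone and weakly compact. Then $T$ is of type (NA) if, and only if, $E$ is reflexive. More precisely, if $E$ is not reflexive then there exists $x^*\in E^*$ such that*
$$t>0\ \text{ and }\ w\in B_E\quad\Longrightarrow\quad\langle w,x^*-tTw\rangle<\|x^*-tTw\|. \tag{0.3.1}$$

Thus, in these two classes, type (NA) is unaffected by equivalent renorming. Corollary 4.2 gives two consequences for linear operators. In Section 5 we show that some restriction on the operator is needed: there is a nonlinear operator on $c_0$ that is of type (NA) for every equivalent norm but is not ultramaximal.

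The closest earlier results are the perturbed forms of James's theorem [4]. Saint Raymond [8] proved that a convex function as above with surjective subdifferential has weakly compact sublevel sets. The supercoercive case is due to Orihuela and Ruiz Galán [5]. Applied to $f+\frac\lambda2\|\cdot\|^2$, this excludes (0.1.1) for one prescribed value $\lambda$ of $\|w^*-x^*\|/\|w-x\|$, at a point that depends on $\lambda$. Definition 0.1 leaves this ratio free, so we need one point that excludes every ratio.

This is not a formal matter. If $(p_n)$ is dense in $2B_{c_0}$, the sets $\operatorname{conv}(B_{c_0}\cup\{p_1,\dots,p_n\})$ are increasing, closed and uniformly bounded, and none is weakly compact. Yet every functional attains its supremum on one of them. Most of our work concerns the two ends of the parameter range. We deal with small radii by moving the centre $x$, and with large radii by correcting $x^*$.

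Our iteration uses the slope argument of James [4], Pryce [6] and Simons [9]. The separable reduction in Section 4 combines Pryce's subsequence argument with the construction of linear Hahn–Banach extension operators (see Sims and Yost [12]).

## 1. A filter and an iteration

Let $X$ be a Banach space and $\xi\in X^{**}$. We say that a convex set $C\subset X$ *approaches* $\xi$ if $\xi$ is in its weak\* closure. Let $\mathcal F$ consist of the subsets of $X$ that contain a finite intersection of sets
$$\{e\colon \operatorname{dist}(e,C)\le\eta\}\qquad(C\text{ convex and approaching }\xi,\ \eta>0).$$
We write $\lim_e$ for limits along $\mathcal F$. "For $e$ close to $\xi$" means "for all $e$ in some member of $\mathcal F$".

**Lemma 1.1.** *(a) Every member of $\mathcal F$ meets every convex set that approaches $\xi$. In particular, $\mathcal F$ is a proper filter.*

*(b) Every member of $\mathcal F$ contains $C+\eta B_X$ for some closed convex $C\in\mathcal F$ and $\eta>0$.*

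*(c) $\mathcal F$ converges weak\* to $\xi$, and $\lim_e\|s+\rho e\|=\|s+\rho\xi\|$ for $s\in X$ and $\rho>0$.*

*(d) Every Lipschitz convex $b\colon X\to\mathbb R$ has a finite limit along $\mathcal F$.*

*(e) For such $b$, put $\Delta_b(s,\rho):=\big(\lim_e b(s+\rho e)-b(s)\big)/\rho$. If $0<\varepsilon<\rho$ then*
$$\liminf_e\Delta_b(s+\varepsilon e,\rho-\varepsilon)\ge\Delta_b(s,\rho).$$

**Proof.** (a) If $C_0,\dots,C_m$ approach $\xi$ then $0$ is in the weak closure, hence the norm closure, of the convex set $\{(c_i-c_0)_{i=1}^m\colon c_i\in C_i\}\subset X^m$.

(b) Halve the numbers $\eta$.

(c) The trace on $X$ of a weak\* open half-space containing $\xi$ approaches $\xi$, which gives the first assertion. By Goldstine's theorem, $\{e\colon\|s+\rho e\|\le\|s+\rho\xi\|\}$ also approaches $\xi$. Since the norm is weak\* lower semicontinuous, the second assertion follows.

(d) By (c), $\liminf_e b(e)$ is finite. If $\beta$ exceeds it, then $\{b\le\beta\}$ meets every member of $\mathcal F$, and so approaches $\xi$. Since $b$ is Lipschitz, $\limsup_e b(e)\le\beta$.

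(e) Let $\beta:=\lim_e b(s+\rho e)$, $\kappa:=\varepsilon/\rho$ and $\tau>0$. Choose a convex $C\in\mathcal F$ with $|b-\beta|\le\tau$ on $s+\rho C$. If $e,e'\in C$ then
$$b(s+\varepsilon e+(\rho-\varepsilon)e')\ge\beta-\tau\quad\text{and}\quad b(s+\varepsilon e)\le(1-\kappa)b(s)+\kappa\beta+\tau.$$
Now subtract, and divide by $(1-\kappa)\rho$. ▌

From here to the end of Section 3, we fix a Banach space $F$, a weak\* null sequence $(e_n)$ in $B_{F^*}$, and a weak\* cluster point $\xi$ of $(e_n)$ in $F^{***}$. We take $X:=F^*$. Then $\|\xi\|\le1$, $\xi$ vanishes on $F$, and each set $K_k:=\operatorname{conv}\{e_n\colon n\ge k\}$ approaches $\xi$.

A *state* is a triple $\sigma=(x,s,\rho)\in F\times F^*\times(0,\infty)$. Here $s$ is the part of a functional that has already been constructed, and $\rho\xi$ stands for the remainder.

**Lemma 1.2.** *Let $\mathcal A$ be a nonempty set of states. Suppose that we are given continuous functions $\Gamma_\sigma\colon(0,\infty)\to(0,\infty)$ for $\sigma\in\mathcal A$, and sets $Z(x,y,r)\subset F^{**}$ for $x\in F$, $y\in F^*$, $r>0$. Assume that the following hold for every $\sigma=(x,s,\rho)\in\mathcal A$, every compact interval $I\subset(0,\infty)$ and every $\delta>0$.*

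(1.2.1) *For each $C\in\mathcal F$, there exists $\sigma'=(x',s',\rho')\in\mathcal A$ with*
$$\rho'\le\tfrac{19}{20}\rho,\quad s'\in s+(\rho-\rho')C,\quad\|x'-x\|\le\delta,\quad \Gamma_{\sigma'}/\rho'\ge\Gamma_\sigma/\rho-\delta\ \text{ on }I.$$

(1.2.2) *There exist $C\in\mathcal F$ and $\eta>0$ such that*
$$r\in I,\ d\in C,\ \|x'-x\|\le\eta,\ u\in Z(x',s+\rho d,r)\quad\Longrightarrow\quad\langle u,d\rangle\ge\Gamma_\sigma(r)/\rho-\delta.$$

*Then there exist $y\in F^*$, $d_k\in K_k$, and a limit $x$ of first coordinates of members of $\mathcal A$, such that*
$$r>0\ \text{ and }\ u\in Z(x,y,r)\quad\Longrightarrow\quad\liminf_k\langle u,d_k\rangle>0. \tag{1.2.3}$$

**Proof.** Start with any $\sigma_1\in\mathcal A$. Given $\sigma_k=(x_k,s_k,\rho_k)$, put $I_k:=[1/k,k]$, $h_k:=\Gamma_{\sigma_k}/\rho_k$ and $\delta_k:=2^{-k}\min_{I_k}h_k$. Obtain $C_k$ and $\eta_k$ from (1.2.2). Shrink them so that $C_k$ is closed and convex, $C_k\subset K_k+k^{-1}B_{F^*}$ and, for $k>1$, $C_k\subset C_{k-1}$ and $\eta_k\le\eta_{k-1}/2$. Obtain $\sigma_{k+1}$ from (1.2.1), using $C_k$, $I_k$ and $\min\{\delta_k,\eta_k/2\}$.

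Then $\rho_k\to0$, and $x_k$ and $s_k$ converge, say to $x$ and $y$. We have $\|x-x_k\|\le\eta_k$. Also $c_k:=(y-s_k)/\rho_k$ is an infinite convex combination of elements of $C_k$, so $c_k\in C_k$. If $r\in I_m$, $u\in Z(x,y,r)$ and $k\ge m$ then
$$\langle u,c_k\rangle\ge(1-2^{-k})h_k(r)\ge h_m(r)\prod_{j\ge m}(1-2^{-j})>0.$$
Finally, choose $d_k\in K_k$ within $1/k$ of $c_k$. ▌

## 2. The construction for convex functions

In this section, $f\colon F\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous, and
$$M(x,y,r):=\sup\{\langle w,y\rangle-f(w)\colon w\in F,\ \|w-x\|\le r\}\qquad(r\ge0).$$
Suppose that $z\in\partial f(x)$. Then $M(x,y,\cdot)$ is concave and nondecreasing. Its slope at $0$ is at most $\|y-z\|$, so it is Lipschitz with this constant. By inclusion of balls,
$$\|x'-x\|\le\eta\le r\quad\Longrightarrow\quad|M(x',y,r)-M(x,y,r)|\le\eta\|y-z\|. \tag{2.0.1}$$
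Further, $M(x,\cdot,r)$ is convex, and
$$|M(x,y+p,r)-M(x,y,r)-\langle x,p\rangle|\le r\|p\|. \tag{2.0.2}$$

All states $\sigma=(x,s,\rho)$ in this section are required to satisfy $\partial f(x)\ne\emptyset$. We define
$$L(r):=M(x,s,r),\qquad U(r):=\lim_eM(x,s+\rho e,r),\qquad\Gamma=\Gamma_\sigma:=U-L.$$
The functions $L$ and $U$ are concave, nondecreasing and Lipschitz. Since $\xi$ vanishes on $F$, we have $U\ge L$ and $U(0)=L(0)$. Put
$$\gamma(\sigma):=\inf_{r>0}\frac{\Gamma(r)}r,\qquad\alpha(\sigma):=\lim_{r\to\infty}\frac{\Gamma(r)}r,\qquad\nu(r):=\frac{U(r)-U(r/2)}{r/2}.$$
By concavity, $\nu(r)$ decreases to $\lim_{r\to\infty}U(r)/r$. We call $\sigma$ *positive* if $\inf_{r>0}\Gamma(r)/\min\{r,1\}>0$. Primes on $L$, $U$ and $\Gamma$ refer to the correspondingly primed state, and never denote derivatives.

**Lemma 2.1.** *Let $\partial f(x)\neq\emptyset$, $y\in F^*$ and $R>0$. Then there exists $p\in F^*$ with*
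$$\|p\|\le\frac{M(x,y,R)-M(x,y,R/2)}{R/2}\quad\text{and}\quad f^*(y-p)\le M(x,y,R)-\langle x,p\rangle.$$

**Proof.** Let $\mu\ge0$ be the right derivative of $M(x,y,\cdot)$ at $R$. By concavity, $\mu$ is at most the displayed quotient and, for all $w\in F$,
$$\langle w,y\rangle-f(w)-M(x,y,R)\le\mu\|w-x\|.$$
The sandwich theorem allows us to replace the right side by $\langle w-x,p\rangle$ for some $p$ with $\|p\|\le\mu$. ▌

The next lemma deals with small radii. The centre is moved so that the error in (2.2.1) is proportional to $r$.

**Lemma 2.2.** *Let $\sigma=(x,s,\rho)$ be a state, $0<\kappa<1$ and $R,\delta>0$. For $e$ close to $\xi$, there is a state $\sigma'=(x',s+\kappa\rho e,(1-\kappa)\rho)$ such that $\|x'-x\|\le\delta$, $U'(R)\ge U(R)-\delta$ and*
$$\Gamma'(r)\ge(1-\kappa)\Gamma(r)-\delta r\qquad(0<r\le R), \tag{2.2.1}$$
$$\Gamma'(r)\ge\Gamma(r)-(5\kappa\rho+\delta)r\qquad(r\ge R). \tag{2.2.2}$$

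**Proof.** We may suppose that $\delta\le1$. Let $m_0$ and $m_1$ be the right derivatives of $L$ and $U$ at $0$, and put $c:=(1-\kappa)m_0+\kappa m_1+\delta/4>0$. Choose $0<r_1<\min\{R,1\}$ so that
$$U(r_1)-U(0)\ge(m_1-\delta/4)r_1,\qquad\Gamma(r)\le(m_1-m_0+\delta/4)r\quad(0<r\le r_1).$$
Fix $z\in\partial f(x)$, and put
$$\Lambda:=\|s-z\|+2\rho,\qquad\eta:=\frac{\delta r_1}{8(\Lambda+1)},\qquad\tau:=\frac{\eta\delta}{16},\qquad\omega:=\tau+\Lambda\eta\le\frac{\delta r_1}8.$$
The functions $M(x,s+\rho e,\cdot)$ with $\|e\|\le2$ are $\Lambda$-Lipschitz. Hence there is a convex $C\in\mathcal F$, contained in $2B_{F^*}$, such that
$$|M(x,s+\rho e,r)-U(r)|\le\tau\qquad(e\in C,\ 0\le r\le R). \tag{2.2.3}$$
Let $e\in C$, $s':=s+\kappa\rho e$ and $\rho':=(1-\kappa)\rho$. By convexity,
$$M(x,s',r)\le(1-\kappa)L(r)+\kappa U(r)+\tau\qquad(0\le r\le R). \tag{2.2.4}$$

We first find $x'$. Since $M(x,s',0)\ge L(0)-\tau$,
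$$M(x,s',\eta)-M(x,s',0)\le(c-\delta/4)\eta+2\tau<c\eta.$$
By concavity, $M(x,s',r)-M(x,s',0)<cr$ for all $r\ge\eta$. Thus, with $\varphi:=f-s'$, the closed set
$$W:=\{w\colon\varphi(w)+c\|w-x\|\le\varphi(x)\}$$
lies in $B(x,\eta)$. In particular, $\varphi$ is bounded below on $W$. Ekeland's principle [2] gives $x'\in W$ with $\varphi(x')\le\varphi(w)+c\|w-x'\|$ for $w\in W$. By the triangle inequality, this also holds for $w\notin W$. Consequently $\partial f(x')\ne\emptyset$, by the sum rule, and
$$L'(r)-L'(0)\le cr\qquad(r>0). \tag{2.2.5}$$

Let $r_1\le r\le R$. Since $s'+\rho'C\subset s+\rho C$, (2.0.1), (2.2.3) and (2.2.4) give
$$U'(r)\ge U(r)-\omega,\qquad L'(r)\le(1-\kappa)L(r)+\kappa U(r)+\omega.$$
This proves (2.2.1) for these $r$, and the assertion about $U'(R)$.

Next, $U'(0)=L'(0)\le M(x,s',\eta)\le U(0)+\omega$, and so $U'(r_1)-U'(0)\ge(m_1-\delta/2)r_1$. For $r\le r_1$, concavity and (2.2.5) now give
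$$\Gamma'(r)\ge(m_1-\delta/2-c)r=\big((1-\kappa)(m_1-m_0)-3\delta/4\big)r\ge(1-\kappa)\Gamma(r)-\delta r.$$

Finally, let $r\ge R$. We have $(s'+\rho'e')-(s+\rho e')=\kappa\rho(e-e')$ and $\lim_{e'}\|e-e'\|\le3$. So (2.0.1) and (2.0.2) yield
$$U'(r)\ge U(r)+\langle x,s'-s\rangle-3\kappa\rho r-\Lambda\eta,$$
$$L'(r)\le L(r)+\langle x,s'-s\rangle+2\kappa\rho r+\Lambda\eta.$$
Subtraction gives (2.2.2). ▌

**Lemma 2.3.** *Let $\sigma=(x,s,\rho)$ be a state, $0<\varepsilon<\rho$ and $\alpha(\sigma)\ge5\varepsilon$. Let $I\subset(0,\infty)$ be a compact interval and $\delta>0$. For $e$ close to $\xi$, there is a state $\sigma'=(x',s+\varepsilon e,\rho')$, where $\rho'=\rho-\varepsilon$, such that $\|x'-x\|\le\delta$,*
$$\frac{\Gamma'}{\rho'}\ge\frac\Gamma\rho-\delta\ \text{ on }I,\qquad\text{and}\qquad\frac{\gamma(\sigma')}{\rho'}\ge\frac{\min\{\gamma(\sigma),\alpha(\sigma)-5\varepsilon\}}\rho-\delta.$$

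**Proof.** Let $\tau>0$, and choose $R\ge\max I$ with $\Gamma(r)\ge(\alpha(\sigma)-\tau)r$ for $r\ge R$. Lemma 2.2, with $\kappa:=\varepsilon/\rho$ and error $\tau$, gives
$$\gamma(\sigma')\ge\min\{(1-\kappa)\gamma(\sigma),\alpha(\sigma)-5\varepsilon\}-2\tau.$$
Divide this and (2.2.1) by $\rho'=(1-\kappa)\rho$, and take $\tau$ small. ▌

Lemma 2.3 allows only short steps when $\alpha(\sigma)$ is small. In that case we use the following result.

**Lemma 2.4.** *Let $\sigma=(x,s,\rho)$ be positive and $f^*(s)<\infty$. Suppose that $\alpha(\sigma)=0$ or $\alpha(\sigma)<5\gamma(\sigma)$. Let $C\in\mathcal F$, let $I\subset(0,\infty)$ be a compact interval and let $\delta>0$. Then there is a positive state*
$$\sigma''=\big(x',s'',\tfrac{19}{20}\rho\big),\qquad s''=s+\tfrac1{20}(\rho e-p),$$
*with $e\in C$, $\|p\|\le\alpha(\sigma)+\delta$, $\|x'-x\|\le\delta$, $f^*(s'')<\infty$ and*
$$\Gamma''(r)\ge\tfrac{19}{20}\Gamma(r)-(\alpha(\sigma)+\delta)r\qquad(r\in I).$$

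**Proof.** As $r\to\infty$, $L(r)$ increases to $f^*(s)$. Since $\sigma$ is positive, there exists $r_0\ge1$ such that
$$U(r/2)\ge f^*(s)\quad\text{and}\quad U(r)-f^*(s)\ge\Gamma(r)/2\qquad(r\ge r_0). \tag{2.4.1}$$
We claim that, for all large $R$,
$$\nu(R)r\le5\Gamma(r)\qquad(0<r\le R). \tag{2.4.2}$$
Since $\nu(R)\to\alpha(\sigma)$, this is clear if $\alpha(\sigma)<5\gamma(\sigma)$. If $\alpha(\sigma)=0$, positivity gives it for $r\le r_0$. For $r_0\le r\le R$, (2.4.1) gives $\nu(R)r\le\nu(r)r\le2\Gamma(r)$. This proves the claim.

Fix such an $R\ge\max\{r_0,\max I\}$ with $\nu(R)\le\alpha(\sigma)+\delta/2$. Let $\kappa:=1/20$ and $0<\tau<1$. Choose $e\in C$ and $\sigma'=(x',s',\rho')$ by Lemma 2.2 with error $\tau$. We can also arrange that $y:=s+\rho e$ satisfies $|M(x,y,r)-U(r)|\le\tau$ for $r=R/2$ and $r=R$. Lemma 2.1 provides $p$ with
$$\|p\|\le\nu(R)+4\tau,\qquad f^*(y-p)\le U(R)+\tau-\langle x,p\rangle.$$
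Put $s'':=s'-\kappa p=(1-\kappa)s+\kappa(y-p)$. Then
$$f^*(s'')\le(1-\kappa)f^*(s)+\kappa\big(U(R)+\tau-\langle x,p\rangle\big)<\infty. \tag{2.4.3}$$
For $r\le R$, we obtain from (2.0.2), (2.2.1) and (2.4.2) that
$$\Gamma''(r)\ge\Gamma'(r)-2\kappa\|p\|r\ge\tfrac{19}{20}\Gamma(r)-\tfrac1{10}\nu(R)r-2\tau r\ge\tfrac9{20}\Gamma(r)-2\tau r.$$
Also $U''(R)\ge U(R)-\tau-\kappa\langle x',p\rangle-\kappa\|p\|R$. So, for $r\ge R$, (2.4.1)–(2.4.3) give
$$\Gamma''(r)\ge U''(R)-f^*(s'')\ge(1-\kappa)\big(U(R)-f^*(s)\big)-\kappa\nu(R)R-A\tau\ge\tfrac9{40}\Gamma(R)-A\tau,$$
where $A:=3+R+\nu(R)$. All the assertions follow when $\tau$ is small enough. ▌

**Theorem 2.5.** *Suppose that some set $\{w\in F\colon\|w\|\le a,\ f(w)\le a\}$ approaches an element $v\in F^{**}$ with $\langle v,\xi\rangle>0$. Let $Z(x,y,r)\subset F^{**}$ be the subdifferential of $M(x,\cdot,r)$ at $y$. Then (1.2.3) holds for some $x\in\overline{\operatorname{dom}f}$, $y\in F^*$ and $d_k\in K_k$.*

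**Proof.** We apply Lemma 1.2. If $u\in Z(x',s+\rho d,r)$ then
$$\rho\langle u,d\rangle\ge M(x',s+\rho d,r)-M(x',s,r).$$
So (1.2.2) holds for every state, by (2.0.1) and the uniform convergence used in (2.2.3). It remains to choose $\mathcal A$ and prove (1.2.1).

Let $Q:=\operatorname{dom}f^*$ and $b:=\operatorname{dist}(\cdot,Q)$. For any state, Lemma 2.1 gives $\lim_eb(s+\rho e)\le\nu(R)$ for all $R$. For $q\in Q$, we have $L(r)\le f^*(q)+\langle x,s-q\rangle+r\|s-q\|$, so $\lim_{r\to\infty} L(r)/r\le b(s)$. Therefore
$$\alpha(\sigma)\ge\rho\Delta_b(s,\rho). \tag{2.5.1}$$
Fix $(x_0,s_0)\in G(\partial f)$. For a state $(x_0,s_0,\rho)$, $L$ is constant, so $\Gamma$ is concave and nondecreasing, and $\gamma=\alpha$.

*Case 1: $\Delta_b(s_0,\rho_0)>\theta>0$ for some $\rho_0$ and $\theta$.* Let
$$\mathcal A:=\{\sigma\colon\gamma(\sigma)>0,\ \Delta_b(s,\rho)>\theta\}.$$
By (2.5.1), $(x_0,s_0,\rho_0)\in\mathcal A$, and $\alpha(\sigma)>\theta\rho$ for all $\sigma\in\mathcal A$.

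Let $\sigma$, $C$, $I$, $\delta$ be as in (1.2.1). We may take $C$ convex. Choose an integer $N$ so large that $\varepsilon:=\rho/(2N)$ satisfies $10\varepsilon\le\theta\rho/2$. Apply Lemma 2.3 $N$ times with this $\varepsilon$, each time with $e\in C$ and an error less than $\delta/N$. Before each step we have $\alpha\ge10\varepsilon$, so a small enough error keeps $\gamma$ positive. Lemma 1.1(e) allows us to keep $\Delta_b>\theta$. The last state belongs to $\mathcal A$, has third coordinate $\rho/2$, and satisfies (1.2.1).

*Case 2: $\lim_eb(s_0+\rho e)=0$ for all $\rho>0$.* If $s\in Q$ and $0<\lambda<1$ then
$$b(s+\rho e)\le\lambda b(s_0+\rho e/\lambda)+\lambda\|s-s_0\|.$$
Hence $\lim_eb(s+\rho e)=0$. By Lemma 1.1(b),
$$\text{if }s\in Q\text{ and }\rho>0,\text{ every member of }\mathcal F\text{ contains an }e\text{ with }s+\rho e\in Q. \tag{2.5.2}$$
Let $\mathcal A$ be the set of positive states with $s\in Q$. For the state $(x_0,s_0,\rho)$, we have $U(a+\|x_0\|)\ge\langle v,s_0+\rho\xi\rangle-a$. This exceeds the constant value of $L$ when $\rho$ is large. Since $\Gamma$ is concave and nondecreasing, the state is then positive. Thus $\mathcal A\neq\emptyset$.

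Let $\sigma$, $C$, $I$, $\delta$ be as in (1.2.1). Choose a convex $C_0\in\mathcal F$ and $\eta>0$ with $C_0+\eta B_{F^*}\subset C$. If $\alpha(\sigma)=0$, then (1.2.1) follows from Lemma 2.4, applied with $C_0$ and a small error.

Suppose that $\alpha(\sigma)>0$. Then $\gamma(\sigma)>0$, since $\sigma$ is positive. Let $N$ be large and $\varepsilon:=\rho/(2N)<\gamma(\sigma)/5$. Starting from $\sigma_0:=\sigma$, use Lemma 2.3 to pass from $\sigma_j$ to $\sigma_{j+1}$ for as long as $j<N$ and $\alpha(\sigma_j)\ge10\varepsilon$. By (2.5.2) and the convexity of $Q$, we can take every $e$ in $C_0$ and keep the second coordinate in $Q$. Choose errors that total less than $\delta/2$ and are small enough to preserve
$$\gamma(\sigma_j)/\rho_j>4\varepsilon/\rho,\qquad\text{where }\rho_j:=\rho-j\varepsilon.$$
In particular, $\gamma(\sigma_j)>2\varepsilon$. If we reach $\sigma_N$, it satisfies (1.2.1).

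Otherwise, we stop at a state with $\alpha(\sigma_j)<10\varepsilon<5\gamma(\sigma_j)$. Apply Lemma 2.4 to it, with $C_0$ and error $\min\{\varepsilon,\delta/2\}$. We obtain $(x',s',\rho')\in\mathcal A$ with
$$\tfrac{19}{40}\rho\le\rho'\le\tfrac{19}{20}\rho\quad\text{and}\quad s'\in s+(\rho-\rho')\big(C_0+(11\varepsilon/\rho)B_{F^*}\big).$$
The last step lowers $\Gamma/\rho$ on $I$ by at most $11\varepsilon(\max I)/\rho'$. So (1.2.1) holds, provided that $N$ was chosen large enough. ▌

## 3. The construction for weakly compact linear maps

In this section, $T\colon F\to F^*$ is linear, monotone and weakly compact, with range $R(T)$. Then $V:=T^{**}$ is weakly compact, maps $F^{**}$ into $F^*$, and is weak\*-to-weak continuous. Recall that the quadratic form of a monotone linear map is convex ([1], Theorem 1.1(a)).

**Lemma 3.1.** *(a) For each $v\in B_{F^{**}}$, there is a net $(x_\lambda)$ in $B_F$ with $x_\lambda\to v$ weak\* and $\|Tx_\lambda-Vv\|\to0$. Consequently, $V$ is monotone.*

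*(b) For each $y\in F^*$, $\inf_{x\in B_F}\big(\|y-Tx\|-\langle x,y-Tx\rangle\big)=0$.*

*(c) $\ker V$ is the annihilator of $R(T)$ in $F^{**}$.*

**Proof.** (a) If $O$ is a convex weak\* neighbourhood of $v$, then $Vv$ is in the weak closure, hence the norm closure, of $T(O\cap B_F)$.

(b) The function $h(x,v):=\langle v-x,y-Tx\rangle$ is convex in $x\in B_F$, and affine and weak\* continuous in $v\in B_{F^{**}}$. By (a), $\inf_xh(x,v)\le0$ for every $v$. Fan's minimax theorem ([1], Theorem 0.7) gives $\inf_x\max_vh\le0$. The reverse inequality is obvious.

(c) If $Vn=0$ and $w\in F$ then $\lambda\langle n,Tw\rangle+\lambda^2\langle w,Tw\rangle\ge0$ for all real $\lambda$, so $\langle n,Tw\rangle=0$. Conversely, if $n$ annihilates $R(T)$ then, by (a), $\langle n,Vn\rangle=0$. Hence $\langle w,Tw\rangle+\lambda\langle w,Vn\rangle\ge0$ for all $w$ and $\lambda$, and $Vn=0$. ▌

We now use states $\sigma=(0,s,\rho)$, with the new definitions
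$$\Gamma_\sigma(t):=\sup_{v\in B_{F^{**}}}\big(\langle v,s+\rho\xi-tVv\rangle-\|s-tVv\|\big)\qquad(t\ge0),$$
$$\gamma(\sigma):=\inf_{t\ge0}\Gamma_\sigma(t),\qquad\alpha(\sigma):=\liminf_{t\to\infty}\Gamma_\sigma(t).$$
The expression under the supremum is $2\|T\|$-Lipschitz in $t$.

**Lemma 3.2.** *With these definitions, the statement of Lemma 2.3 holds with $x'=0$.*

**Proof.** Let $\kappa:=\varepsilon/\rho$, $\tau>0$ and $t\ge0$. The function
$$H(v,\zeta):=\langle v,s+\rho\xi-tVv\rangle-\|\zeta-tVv\|$$
is jointly concave on $B_{F^{**}}\times F^{***}$. Choose $v_0$ with $H(v_0,s)>\Gamma(t)-\tau$. Lemma 3.1(b), applied to $tV\colon F^{**}\to F^{***}$, gives $v_1$ with $H(v_1,s+\rho\xi)>-\tau$. Put $v:=(1-\kappa)v_0+\kappa v_1$ and $\sigma':=(0,s+\varepsilon e,\rho-\varepsilon)$. By Lemma 1.1(c) and concavity,
$$\liminf_e\Gamma'(t)\ge H(v,s+\varepsilon\xi)>(1-\kappa)\Gamma(t)-\tau.$$
Choose $R\ge\max I$ with $\Gamma\ge\alpha(\sigma)-\tau$ on $[R,\infty)$. By the Lipschitz bound, $\Gamma'\ge(1-\kappa)\Gamma-2\tau$ on all of $[0,R]$ for $e$ close to $\xi$. If $\|e\|\le2$, the definition gives $\Gamma'\ge\Gamma-5\varepsilon$ everywhere. We conclude as in Lemma 2.3. ▌

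**Theorem 3.3.** *Suppose that $\xi\ne0$. Then there exist $y\in F^*$ and $d_k\in K_k$ such that $\liminf_k\langle u,d_k\rangle>0$ whenever $t>0$, $u\in B_{F^{**}}$ and*
$$x\in B_F\quad\Longrightarrow\quad\langle u-x,y-tTx\rangle\ge0. \tag{3.3.1}$$

**Proof.** We apply Lemma 1.2, with $Z(\cdot,y,t)$ the set of such $u$. By Lemma 3.1(a), (3.3.1) implies that $\langle u-v,y-tVv\rangle\ge0$ for all $v\in B_{F^{**}}$. If $y=s+\rho d$, it follows that
$$\rho\langle u,d\rangle=\langle u,y-tVv\rangle-\langle u,s-tVv\rangle\ge\langle v,s+\rho d-tVv\rangle-\|s-tVv\|.$$
Finitely many $v$ suffice to approximate $\Gamma_\sigma$ on a compact interval, so Lemma 1.1(c) gives (1.2.2).

We next find a nonempty $\mathcal A$ and $\theta>0$ such that $\gamma(\sigma)>0$ and $\alpha(\sigma)\ge\theta\rho$ on $\mathcal A$.

*Case 1: $\xi$ does not vanish on $\ker V$.* Let $b:=\operatorname{dist}(\cdot,R(T))$ and
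$$\beta:=\sup\{\langle n,s+\rho\xi\rangle\colon n\in B_{F^{**}}\cap\ker V\}.$$
By Lemma 3.1(c) and the Hahn–Banach theorem, $s+\rho\xi$ is within $\beta$ of a point of the weak\* closure of $R(T)$ in $F^{***}$. So $R(T)+\beta B_{F^*}$ approaches $s+\rho\xi$, and $\lim_eb(s+\rho e)\le\beta$. Lemma 1.1(c) gives equality.

Let $n\in B_{F^{**}}\cap\ker V$ and $w\in F$. Substitute $v:=(1-\|w\|/t)n+w/t$ in the definition of $\Gamma_\sigma(t)$, and let $t\to\infty$. This gives
$$\alpha(\sigma)\ge\langle n,s+\rho\xi\rangle-\|s-Tw\|.$$
Hence $\alpha(\sigma)\ge\rho\Delta_b(s,\rho)$. Take $\theta:=\Delta_b(0,1)/2>0$ and $\mathcal A:=\{\sigma\colon\gamma(\sigma)>0,\ \Delta_b(s,\rho)>\theta\}$. Taking $v\in\ker V$ shows that $(0,0,1)\in\mathcal A$.

*Case 2: $\xi$ vanishes on $\ker V$.* Then $R(T)$ approaches $\xi$. Choose $v\in B_{F^{**}}$ with $2\theta:=\langle v,\xi\rangle>0$, and a net $(x_\lambda)$ as in Lemma 3.1(a). If $s=Tw$ and $t>\|w\|$, the elements
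$$v_\lambda:=\tfrac12(1-\|w\|/t)(v-x_\lambda)+w/t$$
of $B_{F^{**}}$ satisfy $\|tVv_\lambda-s\|\to0$. Thus $\Gamma_\sigma(t)\ge(1-\|w\|/t)\theta\rho$. We take $\mathcal A:=\{\sigma\colon\gamma(\sigma)>0,\ s\in R(T)\}$, which contains $(0,0,1)$.

In both cases, (1.2.1) follows from $N$ applications of Lemma 3.2, as in Case 1 of Theorem 2.5. To remain in $\mathcal A$, we use Lemma 1.1(e) in the first case. In the second, we use Lemma 1.1(a) to choose each $e$ in $R(T)$. ▌

## 4. Proofs of the main theorems

A nonreflexive space need not have a weak\* null sequence of functionals for which $\xi\ne0$. We therefore work in a subspace, chosen as follows.

**Lemma 4.1.** *Let $f\colon E\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous, and $T\colon E\to E^*$ be bounded and linear. Let $(y_n)$ be a bounded sequence in $E^*$, and $D_0\subset E$ be a countable set meeting $\operatorname{dom}f$. Then there exist a separable closed subspace $F\supset D_0$ and a subsequence $(z_n)$ of $(y_n)$ with the following properties. The restrictions $z_n|_F$ converge weak\* to some $z\in F^*$. Whenever $d_k\in\operatorname{conv}\{z_n|_F-z\colon n\ge k\}$ for all $k$, there is a linear map $P\colon E\to F^{**}$ with $\|P\|\le1$ such that, for all $w\in E$ and $x\in F$,*
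$$Px=x,\qquad(f|_F)^{**}(Pw)\le f(w),\qquad\langle Pw,Tx|_F\rangle=\langle w,Tx\rangle, \tag{4.1.1}$$
$$\liminf_k\langle Pw,d_k\rangle\le0. \tag{4.1.2}$$

**Proof.** Let $\mathbf a=(a_i)$ be a finite list in $E$, $\mathbf w\in E^m$ and $\mathbf c\in\mathbb R^m$. Write $\pi_{\mathbf a}(\mathbf w,\mathbf c)$ for the countable family of numbers
$$\Big\|\sum\lambda_ia_i+\sum\mu_jw_j\Big\|\ \ (\lambda_i,\mu_j\in\mathbb Q),\qquad f(w_j),\qquad\langle w_j,Ta_i\rangle,\qquad\langle w_j,y_n\rangle,\qquad c_j.$$
This is a point of a countable power of $(-\infty,\infty]$, for which we fix a countable base. A *task* is a triple $(\mathbf a,m,O)$ with $O$ in that base.

We construct increasing countable sets $D_i\subset E$ and decreasing infinite sets $N_i\subset\mathbb N$. Choose $N_0$ so that $(y_n)_{n\in N_0}$ converges pointwise on $D_0$. At stage $i$, we consider one task with $\mathbf a$ in $D_i$. Suppose that there exist $\mathbf w\in E^m$ and an infinite $N\subset N_i$ such that the limits $c_j:=\lim_{n\in N}\langle w_j,y_n\rangle$ exist and $\pi_{\mathbf a}(\mathbf w,\mathbf c)\in O$. Then we adjoin the $w_j$ to $D_i$ and put $N_{i+1}:=N$. Otherwise, we change nothing.

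We order the tasks so that each one with $\mathbf a$ in $D:=\bigcup D_i$ is eventually considered. Let $F$ be the closed span of $D$, and $(z_n)$ be a diagonal subsequence. It converges pointwise on $D$, hence on $F$, to some $z\in F^*$.

Let $\ell$ be a weak\* cluster point of $(z_n)$ in $E^*$. Let $\mathbf a$ be in $D$, $\mathbf w\in E^m$, and $O$ be a basic neighbourhood of $\pi_{\mathbf a}\big(\mathbf w,(\langle w_j,\ell\rangle)_j\big)$. When $(\mathbf a,m,O)$ was considered, $\mathbf w$ was a possible choice. So there exists $\mathbf w'\in D^m$ with $\pi_{\mathbf a}\big(\mathbf w',(\langle w'_j,z\rangle)_j\big)\in O$.

Finitely many such requirements can be merged into one. Hence there is a net of maps $\phi_\iota\colon E\to F$ such that, for all $\mathbf a$ in $D$ and all $\mathbf w$,
$$\pi_{\mathbf a}\big((\phi_\iota w_j)_j,(\langle\phi_\iota w_j,z\rangle)_j\big)\to\pi_{\mathbf a}\big(\mathbf w,(\langle w_j,\ell\rangle)_j\big).$$
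Let $Pw$ be the weak\* limit of $\phi_\iota w$ along a fixed ultrafilter refining the order filter. The norm coordinates show that $P$ is additive, satisfies $\|Pw\|\le\|w\|$ and fixes $D$. So $P$ is linear and fixes $F$. The remaining coordinates give the rest of (4.1.1), and also
$$\langle Pw,z_n|_F-z\rangle=\langle w,z_n-\ell\rangle\qquad(w\in E,\ n\ge1). \tag{4.1.3}$$

The pairs $(P,\ell)$ with $P$ linear, $\|P\|\le1$ and $\|\ell\|\le\sup\|z_n\|$ that satisfy (4.1.1) and (4.1.3) form a convex set, which is compact for pointwise weak\* convergence. Thus a suitable $P$ exists for every $\ell$ in the weak\* closed convex hull of the cluster points of $(z_n)$.

Now write $d_k=\tilde d_k|_F-z$ with $\tilde d_k\in\operatorname{conv}\{z_n\colon n\ge k\}$, and let $\ell$ be a weak\* cluster point of $(\tilde d_k)$. Since $\langle w,\ell\rangle\le\limsup_n\langle w,z_n\rangle$ for all $w$, the separation theorem places $\ell$ in that hull. For the corresponding $P$, the sequence $\langle Pw,d_k\rangle=\langle w,\tilde d_k-\ell\rangle$ clusters at $0$. This gives (4.1.2). ▌

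We use the lemma in the following way. Let $K\subset E$ be bounded, closed, convex and not weakly compact. Choose $v_0\in E^{**}\setminus E$ in its weak\* closure, and $0<2\theta<\operatorname{dist}(v_0,E)$. Inductively, choose $y_n\in\frac12B_{E^*}$ vanishing at $w_1,\dots,w_{n-1}$ with $\langle v_0,y_n\rangle>\theta$, and then $w_n\in K$ with $\langle w_n,y_i\rangle>\theta$ for $i\le n$.

Apply Lemma 4.1 with $D_0:=\{w_n\colon n\ge1\}$. Put $e_n:=z_n|_F-z$, and define $\xi$ as in Section 1. If $v\in F^{**}$ is a weak\* cluster point of $(w_n)$, then $\langle v,z\rangle=0$ and $\langle v,z_n|_F\rangle\ge\theta$. Therefore
$$K\cap F\text{ approaches }v,\quad\text{and}\quad\langle v,\xi\rangle\ge\theta>0. \tag{4.1.4}$$

**Proof of Theorem 0.2.** Suppose that (c) fails for the set $K$. Make the above choices, with $T:=0$. By (4.1.4), Theorem 2.5 applies to $f|_F$ and provides $x$, $y$ and $(d_k)$. Take $P$ from Lemma 4.1, and define an extension $x^*\in E^*$ of $y$ by $\langle w,x^*\rangle:=\langle Pw,y\rangle$.

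Suppose that $r>0$ and that $w$ maximizes $x^*-f$ on the ball $B(x,r)$ of $E$. Then $f(w)<\infty$. Put $u:=Pw$. By (4.1.1), the sets $F\cap B(x,r)$ and $F\cap\{f\le f(w)+\eta\}$ approach $u$ for each $\eta>0$. Apply Lemma 1.1(a) and (c) to the filter of $u$ on $F$. Since $M(x,y',\cdot)$ is finite and concave, hence continuous, on $(0,\infty)$, we obtain, for all $y'\in F^*$,
$$M(x,y',r)\ge\langle u,y'\rangle-f(w)=\langle u,y'-y\rangle+\langle w,x^*\rangle-f(w)\ge\langle u,y'-y\rangle+M(x,y,r).$$
Thus $u\in Z(x,y,r)$, and (1.2.3) contradicts (4.1.2). This proves the last assertion of the theorem.

In particular, $(x,x^*)\notin G(\partial f)$. Suppose that $(w,w^*)\in G(\partial f)$ satisfies (0.1.1), and put $r:=\|w-x\|>0$. For $w'\in B(x,r)$,
$$\langle w'-w,x^*-w^*\rangle\le0\quad\text{and}\quad\langle w'-w,w^*\rangle\le f(w')-f(w).$$
Adding, we see that $w$ maximizes $x^*-f$ on $B(x,r)$, which is impossible. So (a) implies (c).

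Now assume (c), and let $(v,y)$ be related to $\partial f$. By Gossez [3], Théorème 3.1, the related pairs are exactly those with $v\in\partial f^*(y)$. In particular, $f^{**}(v)<\infty$. By Lemma 1.1(a) and (c), the set in (c) approaches $v$ when $a>\max\{\|v\|,f^{**}(v)\}$. Hence $v\in E$ and $y\in\partial f(v)$, which gives (b). Finally, (b) implies (a) by [13], Theorem 3.12. ▌

**Proof of Theorem 0.3.** The operator $T$ is maximal monotone ([1], Theorem 2.1). If $E$ is reflexive, it is therefore ultramaximal, and of type (NA).

Suppose that $E$ is not reflexive. Make the choices leading to (4.1.4), with $K:=B_E$ and $f:=0$. Apply Theorem 3.3 to the map $x\mapsto Tx|_F$ on $F$, and define $P$ and $x^*$ as in the preceding proof. If (0.3.1) fails for some $t$ and $w$ then, for all $x\in B_F$,
$$\langle w-x,x^*-tTx\rangle\ge\langle w-x,x^*-tTw\rangle\ge0.$$
By (4.1.1), $u:=Pw$ satisfies (3.3.1), contrary to (4.1.2). This proves (0.3.1).

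Taking $w=0$ in (0.3.1) shows that $(0,x^*)\notin G(T)$. If $(w,Tw)$ satisfied (0.1.1) at this point, then $t:=\|w\|$ and $w/t$ would violate (0.3.1). ▌

Following [7], we say that $E$ has *property (w)* if every bounded linear map from $E$ into $E^*$ is weakly compact. The spaces $c_0(\Gamma)$ and $C(\Omega)$, with $\Omega$ compact Hausdorff, are examples. Part (a) below is the converse of [1], Theorem 3.5 for symmetric operators, bounded or not. Part (b) strengthens [1], Remark 3.10, which excludes ultramaximal operators.

**Corollary 4.2.** *(a) Let $D$ be a subspace of $E$, and let $T\colon D\to E^*$ be linear, monotone, symmetric and of type (NA). Then $T$ is ultramaximal.*

*(b) If $E$ is nonreflexive and has property (w), then no bounded monotone linear $T\colon E\to E^*$ is of type (NA) for any equivalent norm.*

**Proof.** (a) Put $f(x):=\sup_{s\in D}\big(\langle x,Ts\rangle-\frac12\langle s,Ts\rangle\big)$. For $x\in D$, the supremum is attained at $s=x$, so $G(T)\subset G(\partial f)$. Type (NA) implies maximal monotonicity, hence $T=\partial f$, and Theorem 0.2 applies.

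(b) Property (w) is invariant under equivalent renorming, so this follows from Theorem 0.3. ▌

## 5. An operator of type (NA) that is not ultramaximal

Our example is a nonlinear variant of the well known tail operator $p\mapsto(\sum_{k\ge n}p_k)_n$ on $\ell^1$. Let
$$\Phi(t,a):=8t+1-\exp(-t/a^2)\qquad(t\ge0,\ a>0).$$
For nonzero $p$ in the positive cone $\ell^1_+$, write $t_n:=\sum_{k\ge n}p_k$ and $g(p)_n:=\Phi(t_n,t_1)$. Then $g$ is continuous from $\ell^1_+\setminus\{0\}$ into $c_0$. Put $g(0):=(1,1,\dots)$.

**Lemma 5.1.** *$g\colon\ell^1_+\to\ell^\infty$ is monotone.*

**Proof.** If $p\ne0$ and $a:=t_1$ then
$$\langle g(p),p\rangle\ge\int_0^a\Phi(t,a)\,dt\ge3a^2+a\ge\langle g(0),p\rangle.$$
To compare two nonzero points, it suffices by continuity to consider finitely supported ones, and to differentiate along the segment joining them. Let $p$ be on this segment, let $a:=t_1$, and let the direction of the segment have tail sums $d_n$. Put $k_n:=\Phi_t(t_n,a)$ and $m_n:=\Phi_a(t_n,a)$. We must show that
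$$\Sigma:=\sum_n(k_nd_n+m_nd_1)(d_n-d_{n+1})\ge0.$$
Since $d_n(d_n-d_{n+1})\ge\frac12(d_n^2-d_{n+1}^2)$, summation by parts gives
$$\Sigma\ge\big(\tfrac12k_1+m_1\big)d_1^2+\sum_{n\ge2}\int_{t_n}^{t_{n-1}}\big(\tfrac12|\Phi_{tt}|d_n^2-\Phi_{ta}d_1d_n\big)\,dt.$$
Minimizing each integrand over $d_n$, we obtain
$$\Sigma\ge d_1^2\Big(\tfrac12k_1+m_1-\tfrac12\int_0^\infty\frac{\Phi_{ta}^2}{|\Phi_{tt}|}\,dt\Big).$$
Here $k_1\ge8$ and $m_1=-2a^{-2}\exp(-1/a)\ge-2$. The substitution $t=a^2u$ turns the last integral into $4\int_0^\infty(1-u)^2\exp(-u)\,du=4$. So $\Sigma\ge0$. ▌

**Theorem 5.2.** *Let $G(S)$ consist of the pairs $(v,y)\in c_0\times\ell^1$ such that*
$$|v_n|\le g(|y|)_n\quad\text{and}\quad v_ny_n=g(|y|)_n|y_n|\qquad(n\ge1). \tag{5.2.1}$$
*Then $S$ is monotone and of type (NA) for every equivalent norm on $c_0$, but is not ultramaximal.*

**Proof.** If two pairs in $\ell^\infty\times\ell^1$ satisfy (5.2.1), then
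$$\langle v-v',y-y'\rangle\ge\langle g(|y|)-g(|y'|),|y|-|y'|\rangle\ge0.$$
So $S$ is monotone. Also $(g(0),0)$ is related to $S$, and hence $S$ is not ultramaximal. Clearly, $S$ is surjective.

Every pair $(v,y)$ related to $S$ satisfies (5.2.1). To see this, compare it with points of $G(S)$ whose second coordinate is $y$ with $y_n$ replaced by $y_n+h$, and let $h\to0$ from either side. For $y\ne0$ we use the continuity of $g$. For $y=0$ we use the fact that $\Phi(|h|,|h|)\to1$.

Now give $E:=c_0$ any equivalent norm, and let $(x,x^*)\in(E\times E^*)\setminus G(S)$ and $\lambda>0$. We follow the proof of [1], Theorem 3.5. It uses this result of Simons ([11], Theorem 7.2): if $\varphi$ is a convex real function and $\psi$ is an affine map into a Banach space, both defined on a nonempty convex set, and $\varphi+\|\psi\|^2\ge0$, then some continuous functional $\zeta$ satisfies $\varphi-2\langle\psi,\zeta\rangle\ge\|\zeta\|^2$.

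We apply this on the set of finitely supported probability measures on $G(S)-(x,x^*)$. Let $\varphi$ be twice the mean of the pairing. Let $\psi$ be the barycentre, in $E\times E^*$ with the norm $(\lambda\|\cdot\|^2+\lambda^{-1}\|\cdot\|^2)^{1/2}$. By monotonicity, the mean of the pairing is at least the pairing of the barycentre, so $\varphi+\|\psi\|^2\ge0$. Write $\zeta=(y-x^*,v-x)$, with $y\in E^*$ and $v\in E^{**}$. Evaluating at point masses, we obtain, for all $(w,w^*)\in G(S)$,
$$2\langle w-v,w^*-y\rangle\ge\lambda\|v-x\|^2+\lambda^{-1}\|y-x^*\|^2+2\langle v-x,y-x^*\rangle\ge0.$$
Thus $(v,y)$ is related to $S$, and satisfies (5.2.1). Since $S$ is surjective, we can take $w^*=y$, which gives
$$\|y-x^*\|=\lambda\|v-x\|\quad\text{and}\quad\langle v-x,y-x^*\rangle=-\|v-x\|\,\|y-x^*\|. \tag{5.2.2}$$
If $y\ne0$ then $v\in c_0$, by (5.2.1). If $y=0$ then $\|v\|_\infty\le1$ and $\|x^*\|=\lambda\|v-x\|$. For $x^*\ne0$ this is impossible when $\lambda$ is small, and for $x^*=0$ it gives $v=x\in c_0$.

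So $(v,y)\in G(S)$ for small $\lambda$. Then $(v,y)\ne(x,x^*)$, and (5.2.2) gives (0.1.1). ▌

Our results do not settle the following question, since Section 3 depends on weak compactness.

**Problem 5.3.** Let $T\colon E\to E^*$ be bounded, linear, monotone and of type (NA) for the given norm. Must $T$ be ultramaximal? By Theorem 0.3, a counterexample cannot be weakly compact.

## References

[1] H. H. Bauschke and S. Simons, *Stronger maximal monotonicity properties of linear operators*, Bull. Austral. Math. Soc. **60** (1999), 163–174.

[2] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[3] J.-P. Gossez, *Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs*, J. Math. Anal. Appl. **34** (1971), 371–395.

[4] R. C. James, *Weakly compact sets*, Trans. Amer. Math. Soc. **113** (1964), 129–140.

[5] J. Orihuela and M. Ruiz Galán, *A coercive James's weak compactness theorem and nonlinear variational problems*, Nonlinear Anal. **75** (2012), 598–611.

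[6] J. D. Pryce, *Weak compactness in locally convex spaces*, Proc. Amer. Math. Soc. **17** (1966), 148–155.

[7] E. Saab and P. Saab, *On stability problems of some properties in Banach spaces*, in *Function spaces*, Lecture Notes in Pure and Appl. Math. **136** (1992), 367–394, Marcel Dekker.

[8] J. Saint Raymond, *Weak compactness and variational characterization of the convexity*, Mediterr. J. Math. **10** (2013), 927–940.

[9] S. Simons, *A convergence theorem with boundary*, Pacific J. Math. **40** (1972), 703–708.

[10] S. Simons, *Subdifferentials of convex functions*, Contemp. Math. **204** (1997), 217–246.

[11] S. Simons, *Minimax and monotonicity*, Lecture Notes in Mathematics **1693** (1998), Springer–Verlag.

[12] B. Sims and D. Yost, *Linear Hahn–Banach extension operators*, Proc. Edinburgh Math. Soc. **32** (1989), 53–57.

[13] L. Yao, *Finer properties of ultramaximally monotone operators on Banach spaces*, J. Convex Anal. **23** (2016), 1205–1218. Theorem numbers refer to the preprint arXiv:1401.7428.
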